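# The number of events in the Karcher mean of a Gaussian-smoothed point process

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang and Wu define the center of a point process on $[0,T]$ as its Karcher mean under the $\mathbb L^2[0,T]$ distance between smoothed curves. They bound the number of events in an empirical center and use this bound as the search range of their algorithm. We determine how far the range can be narrowed for their Gaussian kernel $c_1\exp(-c_2x^2/T^2)$ with $c_2\ge1/2$. If the mean count is $n$, the count of every center differs from $n$ by at most
$$C\min\{n,\ \sqrt{c_2}+\sqrt n\log^2(n+2),\ e^{Cc_2}\},$$
where $C$ is absolute. For a fixed kernel the difference is therefore bounded over all data sets. We also construct examples in the opposite direction. For each $\varepsilon>0$, all large integers $n$ and all $c_2\ge C_\varepsilon\log n$, there is a process that always has exactly $n$ events and whose centers have at least $n+n^{1/2-\varepsilon}$ events. A deficit of the same size also occurs. Hence the exponent $1/2$ is optimal, and the worst difference over all data grows as $e^{\Theta(c_2)}$.

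*Keywords:* statistical depth, point process, Karcher mean, Gaussian kernel, Wiener–Hopf factorization, Chebyshev system

## 1 Introduction

A statistical depth orders observations from the center outward. For a temporal point process, the center has to summarize both how many events occur and when they occur. Liu and Wu (2017) treat these two features separately. Xu, Wang and Wu (2021) treat them together: they smooth each observation with a kernel and compare the resulting curves, in the spirit of van Rossum (2001). Their center is the Karcher mean for this metric, and their modified $h$-depth is a decreasing function of the distance to it.

The number of events in this center is an output of the optimization. Theorem 2 of Xu, Wang and Wu gives a finite upper bound for it, which depends on the sample. Their line search tries every count up to that bound. This makes it natural to ask how close the count of the center must be to the mean count of the data.

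The closest results we know concern other metrics. For an elastic metric with a small warping penalty, the mean spike train has the median count (Wu and Srivastava, 2011). For the transport–transform metric, some barycenter has at most twice the mean count (Müller, Schuhmacher and Mateu, 2020). Those metrics charge directly for unmatched events. The smoothing metric does not, because it sees only the part of each curve inside the window. This is related to the absence of nonzero constants from Gaussian reproducing kernel spaces (Steinwart, Hush and Scovel, 2006). We know of no earlier two-sided bound for this metric.

In this paper we give upper bounds and nearly matching examples for the Gaussian kernel. The difference between the two counts is bounded independently of the data, but the best such bound is exponential in the inverse squared bandwidth. For narrow enough kernels, observations that all have $n$ events can have a center whose count is off by almost $\sqrt n$.

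Section 2 states the bounds and the examples. Section 3 derives the asymptotic worst case. Section 4 gives the consequences for sampled processes and for the line search, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Methods

### 2.1 Representation by Mean Measures

A linear change of time, and of the height of the kernel, does not affect the center. We therefore work with
$$K(x)=e^{-x^2/2},\qquad I=[0,A],\qquad A=\sqrt{2c_2}\ge1 .$$
Thus $A$ is the length of the window in bandwidths. Let $\Omega$ be the set of *patterns*, that is, finite sums of unit masses in $I$. As in Xu, Wang and Wu (2021), ties and the empty pattern are allowed.

For a finite signed measure $\sigma$, write $f_\sigma=K*\sigma$ and $\sigma(h)=\int h\,d\sigma$, and let $\|\sigma\|_1$ be its total variation. Put $K_x=K(\cdot-x)$. The norm of $\mathbb L^2(J)$ is $\|\cdot\|_J$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L^2(I)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

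If a point process $S$ has mean measure $\mu$ and $\mathbb E\,S(I)^2<\infty$, then
$$\mathbb E\|f_\nu-f_S\|^2=\|f_\nu-f_\mu\|^2+\mathbb E\|f_S-f_\mu\|^2 .$$
The same holds for a sample $S_1,\dots,S_N$, with $\mu=N^{-1}\sum_i S_i$. The following definition thus covers both population and empirical Karcher means.

**Definition 1.** A *center* of a finite positive measure $\mu$ on $I$ is a minimizer of $\|f_\nu-f_\mu\|$ over $\nu\in\Omega$.

**Lemma 1.** *Centers exist, and each satisfies $\nu(I)\le C\mu(I)$. If $\mu$ has a density bounded by a small enough absolute constant, its only center is empty.*

The proof is in Appendix A.

### 2.2 Upper Bounds on the Count

**Theorem 1.** *Let $A\ge1$, and let $\mu$ be a positive measure on $I$ of finite mass $n$. Every center $\nu$ of $\mu$ satisfies*
$$|\nu(I)-n|\le C\min\left\{n,\ \ A+\sqrt n\,\log^2(n+2),\ \ e^{CA^2}\right\}.$$

The first bound follows from Lemma 1. The second is proved in Appendix B and the third in Appendix C.

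The square root comes from two facts:
$$\int_{\mathbb R}f_\sigma=\sqrt{2\pi}\,\sigma(\mathbb R),\qquad 
\|f_\sigma\|_{\mathbb R}^2\le\sqrt{2\pi}\,\sigma(f_\sigma)\le\sqrt{2\pi}\,\|\sigma\|_1\sup_{\operatorname{supp}\sigma}|f_\sigma| .\tag{1}$$
The first inequality follows from Plancherel's formula, because $0\le\hat K\le\sqrt{2\pi}$. So if $\sigma$ is supported in $I$, has total variation $n$, and has a curve of order one on $I$, then its curve has norm $O(\sqrt n)$ outside $I$.

### 2.3 Centers with the Wrong Count

**Theorem 2.** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ with the following property. Let $n\ge n_\varepsilon$ be an integer, let $A^2\ge C_\varepsilon\log n$, and choose a sign. Then some positive measure on $I$ of mass $n$ has a unique center $\nu$, and*
$$\pm\big(\nu(I)-n\big)\ge n^{1/2-\varepsilon}.$$

The proof is in Appendices D and E. The example has three parts.

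1. A dense group of events near $0$ can change its mass by almost $\sqrt n$ with little effect on the curve inside $I$.
2. A distant, isolated event has a fractional weight in $\mu$. It leaves a residual that no pattern can remove.
3. A sparse chain of events connects the two. The residual passes along the chain, losing only a factor $n^{o(1)}$, and forces the dense group to change its mass.

The optimization is not convex, so the last step of the proof verifies global optimality directly.

## 3 Asymptotic Theory

Let $R(n,A)$ be the supremum of $|\nu(I)-\mu(I)|$ over all positive $\mu$ with $\mu(I)\le n$ and all their centers $\nu$. Let $R(\infty,A)=\sup_nR(n,A)$.

**Theorem 3.**

1. *For all $A\ge1$, we have $c\,e^{cA^2}\le R(\infty,A)\le C e^{CA^2}$.*
2. *If $n\to\infty$ and $A^2/\log n\to\infty$, then $R(n,A)=\min\{n,A+\sqrt n\}\cdot n^{o(1)}$.*

*Proof.* Theorem 1 gives both upper bounds. A small constant density has an empty center by Lemma 1, so $R(n,A)\ge c\min\{n,A\}$. Together with Theorem 2, this proves part 2. It also proves part 1 for bounded $A$. For large $A$, apply Theorem 2 with $\varepsilon=1/4$ and $n=\lfloor\exp(A^2/C_{1/4})\rfloor$. ∎

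## 4 Application Results

### 4.1 Binomial and Poisson Processes

The measures constructed for Theorem 2 are discrete, but the effect persists for ordinary processes.

**Corollary 1.** *Under the assumptions of Theorem 2, there are a smooth positive probability density $p$ on $I$ and an integer $k$ with $\pm(k-n)\ge n^{1/2-\varepsilon}$ such that the following holds. Let $S$ consist of $n$ independent points from $p$, or let $S$ be Poisson with intensity $np$. Then every Karcher mean of $S$ has $k$ events. Almost surely, for all large $N$, so does every empirical Karcher mean of $N$ independent copies of $S$.*

*Proof.* The distance from $f_\mu$ to the curves of $j$-event patterns is weakly continuous in $\mu$. By Lemma 1, only finitely many $j$ matter while $\mu(I)\le2n$. Hence the condition that $j=k$ is the unique best count is weakly open.

This condition holds for the measure of Theorem 2, with $k=\nu(I)$. It therefore holds for a nearby measure $np(x)\,dx$. The empirical mean measures converge weakly to the latter almost surely. ∎

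### 4.2 Estimation of the Center

By Theorem 1, a line search only needs the counts within $Ce^{Cc_2}$ of the sample mean count, however large the observations are. By Corollary 1, a search radius about the mean count that is valid for all samples must be at least $e^{cc_2}$ when $c_2$ is large. This remains true for samples whose observations all have the same count.

**Remark.** The exponential growth is caused by cutting the norm off at the ends of the window. Suppose the events stay in $I$ but the metric uses $\|\cdot\|_{\mathbb R}$. Lemmas 1 and 3 hold with the same proofs, and give $\|f_{\nu-\mu}\|_{\mathbb R}^2\le CA$. Integrating over $I$ enlarged by $C\sqrt{\log(n+2)}$, and bounding the Gaussian tails, we get $|\nu(I)-n|\le C(A+\sqrt{\log(n+2)})$.

## 5 Summary and Future Work

For the Gaussian kernel and the $\mathbb L^2$ metric, we found the worst-case difference between the count of the center and the mean count in two regimes. Without a restriction on the data, it grows as $e^{\Theta(c_2)}$. With mean count at most $n$ and $c_2/\log n\to\infty$, it is $\min\{n,\sqrt{c_2}+\sqrt n\}$ up to a factor $n^{o(1)}$.

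We have not determined that factor, or the constant in the exponent. The examples are asymptotic and specially designed, so they do not describe typical data. Other kernels and other $\mathbb L^p$ norms are not covered.

## Appendix A. Preliminary Estimates

Partition $I$ into *cells* of length between $1/2$ and $1$.

**Proof of Lemma 1.** Since $\int_If_\nu\ge c\,\nu(I)$, a minimizing sequence has bounded counts, and compactness gives a center $\nu$.

Deleting an event $x$ of $\nu$ cannot lower the objective. Hence $2\langle f_\nu-f_\mu,K_x\rangle\le\|K_x\|^2\le\langle f_\nu,K_x\rangle$. If $J$ is the cell containing $x$, it follows that
$$c\,\nu(J)\le\langle f_\nu,K_x\rangle\le2\langle f_\mu,K_x\rangle\le2\sqrt\pi\int e^{-(x-y)^2/4}\,d\mu(y).$$
This is impossible when the density of $\mu$ is small. In general, pick one event in each occupied cell and sum. ∎

**Lemma 2.** *Let $\ell\ge1$ and $\|\sigma\|_1\le e^{3\ell}$. Let $J$ be an interval of length $\lambda\in[1/2,\sqrt\ell]$, and put $F=\|f_\sigma\|_J+e^{-\ell}$. For complex $z$ with $\operatorname{dist}(z,J)\le\lambda$,*
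$$|f_\sigma(z)|\le C\ell F\exp\Big(C\ell\sqrt{\operatorname{dist}(z,J)/\lambda}\Big).$$
*Moreover, $|f_\sigma^{(j)}|\le C\ell^{2j+1}F$ for $j=0,1,2$ within distance $\ell^{-2}/4$ of $J$.*

*Proof.* We have $|f_\sigma(z)|\le\|\sigma\|_1e^{(\operatorname{Im}z)^2/2}\le e^{11\ell}$ on the disc of radius $4\lambda$ about the midpoint of $J$. The Taylor polynomial $p$ of degree $k=\lceil18\ell\rceil$ is therefore within $e^{-\ell}$ of $f_\sigma$ on the concentric disc of radius $2\lambda$. Now apply the classical inequalities
$$\sup_J|p|\le(k+1)\lambda^{-1/2}\|p\|_J,\qquad |p(z)|\le e^{Ck\sqrt{\operatorname{dist}(z,J)/\lambda}}\sup_J|p|.$$
Cauchy's estimate on discs of radius $\ell^{-2}/4$ gives the derivative bounds. ∎

For a positive measure $\mu'$ on $I$, let $G(x)=\mu'([x,A])$. For $U\in[0,1)$, define $\nu_U\in\Omega$ by $\nu_U([x,A])=\lfloor G(x)+U\rfloor$. This is the rounding used in systematic sampling. With $H=\lfloor G+U\rfloor-G$, every smooth $h$ satisfies
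$$(\nu_U-\mu')(h)=H(0)h(0)+\int_IHh'.\tag{2}$$

**Lemma 3.** *If $\nu$ is a center of $\mu$, then for every positive $\mu'$,*
$$\|f_{\nu-\mu}\|^2\le\|f_{\mu'-\mu}\|^2+C+C\int_I\operatorname{dist}(G(x),\mathbb Z)\,dx .$$
*In particular, $\|f_{\nu-\mu}\|^2\le CA$.*

*Proof.* Take $U$ uniform. Then $\mathbb EH=0$ and $\mathbb EH^2\le\operatorname{dist}(G,\mathbb Z)$. By (2) and Young's inequality, $f_{\nu_U-\mu'}$ has mean zero and squared norm at most $C+C\|H\|^2$. Now use $\|f_{\nu-\mu}\|^2\le\mathbb E\|f_{\nu_U-\mu}\|^2$. For the last claim, take $\mu'=\mu$. ∎

Finally, completing the square gives
$$f_{e^{-\beta x}\sigma}(t)=e^{-\beta t+\beta^2/2}f_\sigma(t-\beta).\tag{3}$$

## Appendix B. The Square-Root Bound

By Lemma 1 we may assume $n\ge1$. Put $\sigma=\nu-\mu$, $r=f_\sigma$ and $\ell=\log(3+\|\sigma\|_1)$. Then $\|\sigma\|_1\le Cn$.

We first bound $r$ near $0$, independently of $A$. Let $\beta=c_0\ell^{-3}$ and $\chi(x)=e^{-\beta x}$. By (3), $f_{\chi\sigma}=\chi(r+s)$, where $s(t)=e^{\beta^2/2}r(t-\beta)-r(t)$. If the absolute constant $c_0$ is small, Lemma 2 gives $|s|\le(\|r\|_J+1)/10$ on each cell $J$. Hence
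$$\int_I\chi s^2\le\tfrac12\int_I\chi r^2+1/\beta.$$

The measure $\mu'=\nu-\chi\sigma=(1-\chi)\nu+\chi\mu$ is positive. By convexity,
$$\|f_{\mu'-\mu}\|^2=\int_I\big((1-\chi)r-\chi s\big)^2\le\int_I\big((1-\chi)r^2+\chi s^2\big)\le\|r\|^2-\tfrac12\int_I\chi r^2+1/\beta .$$
Since $\nu$ is integer valued, $\operatorname{dist}(G(x),\mathbb Z)\le\min\{1,e^{\ell-\beta x}\}$. Lemma 3 now gives
$$\int_I\chi r^2\le C\ell/\beta\le C\ell^4.$$

By Lemma 2, it follows that $\sup_I|f_{\chi\sigma}|\le C\ell^3$. Then (1) gives $\|f_{\chi\sigma}\|_{\mathbb R}^2\le Cn\ell^3$, and (3) gives $\|r\|^2_{(-\infty,0)}\le Cn\ell^3$.

Also, $|r(t)|\le e^{\ell-t^2/2}$ for $t\le0$. Splitting the integral at $-\sqrt{2\ell}$, we get
$$\int_{-\infty}^0|r|\le C\sqrt n\,\ell^{7/4}.$$
The same bound holds on $(A,\infty)$ by reflection. Lemma 3 gives $\int_I|r|\le CA$. The identity in (1) completes the proof. ∎

## Appendix C. The Bound Independent of the Data

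In this appendix we rescale the window to $[-1,1]$. Then $K_t(x)=e^{-a(t-x)^2/2}$ with $a=A^2/4\ge1/4$, and norms are taken on $[-1,1]$. For an integer $D\ge16a$, we write $X\lesssim Y$ to mean $X\le C^DY$. Let $\operatorname{Var}(h)=\int_{-1}^1|h'|$.

We use the following result of Kane (2015, Proposition 20).

> Let $\mathcal V$ be a finite-dimensional space of smooth functions on a compact interval, properly containing the constants. Let $P$ be a probability measure with $\operatorname{Var}(h)\le\Gamma P(h)$ for all nonnegative $h\in\mathcal V$. Then for every integer $k>\Gamma/2$ there are $k$ points, not necessarily distinct, whose empirical distribution agrees with $P$ on $\mathcal V$.

**Step 1: a Chebyshev system containing the constants.** The arguments of this step are classical; see Karlin and Studden (1966). Define
$$\mathcal Mh=(e^{ax^2/2}h')^{(D-1)}/D!,\qquad \mathcal V=\{h:\mathcal Mh\text{ is constant}\},\qquad V=D2^D.$$
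The space $\mathcal V$ has dimension $D+1$. Let $\mathcal Q_D$ be the set of $q\in\mathcal V$ that are nonnegative on $[-1,1]$, have $D$ zeros there, and satisfy $|\mathcal Mq|=1$. Zeros are always counted with multiplicity.

Fix $q\in\mathcal Q_D$. By Rolle's theorem, a nonzero element of the $D$-dimensional space $\ker\mathcal M$ has fewer than $D$ zeros. So each smooth $h$ has a unique interpolant $\tilde h\in\ker\mathcal M$ at the zeros of $q$. It satisfies
$$|h-\tilde h|\le q\sup|\mathcal Mh|,\qquad \operatorname{Var}(h-\tilde h)\le V\sup|\mathcal Mh|.\tag{4}$$
For the first inequality, choose $\lambda$ so that $h-\tilde h-\lambda q$ vanishes at one further point. Rolle's theorem then shows that $\mathcal Mh=\pm\lambda$ somewhere. For the second, $e^{ax^2/2}(h-\tilde h)'$ has $D-1$ zeros, so its modulus is at most $D2^{D-1}\sup|\mathcal Mh|$.

Taking $h=q$ gives $\sup q\le\operatorname{Var}(q)\le V$. Next let $Q$ be the monic polynomial with the same zeros as $q$. Taking $h=Q$ and using Cauchy's estimate on unit discs gives
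$$|Q|\le e^{2a}3^{D-1}q\lesssim q .\tag{5}$$

Every nonnegative $h\in\mathcal V$ is a nonnegative combination of elements of $\mathcal Q_D$. Indeed, if $h$ has fewer than $D$ zeros, some linearly independent $h_1\in\mathcal V$ shares them. Then $h\pm\lambda h_1\ge0$ for small $\lambda$, so $h$ does not lie on an extreme ray of the cone of nonnegative functions.

**Step 2: accurate rounding.** Call a pattern $\kappa$ *$D$-rich* if $\kappa(q)\ge2V$ for all $q\in\mathcal Q_D$. By Step 1, such a pattern satisfies $\kappa(h)\ge2\operatorname{Var}(h)$ for all nonnegative $h\in\mathcal V$.

Let $\mu'$ be a positive measure of integer mass. Let $\nu'$ be its rounding with $U=0$, and put $\zeta=\mu'-\nu'$. By (2), $|\zeta(h)|\le\operatorname{Var}(h)$. We claim:
$$\text{if }\nu'\text{ is }D\text{-rich, then some }\nu''\in\Omega\text{ has }\|f_{\nu''-\mu'}\|\lesssim(a/D)^D.\tag{6}$$

Take a minimal $D$-rich subpattern $\kappa\le\nu'$, and let $k\ge1$ be its count. By minimality, some $q\in\mathcal Q_D$ has $\kappa(q)\le3V$.

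The functional $\kappa+\zeta$ takes the value $k$ at the function $1$. It is at least $\operatorname{Var}(h)$ at each nonnegative $h\in\mathcal V$. By the Hahn–Banach theorem, it agrees on $\mathcal V$ with $k$ times a probability measure. Kane's result, with $\Gamma=k$, gives a pattern $\kappa'$ that agrees with $\kappa+\zeta$ on $\mathcal V$. In particular, $\kappa'(q)\le4V$.

Set $\nu''=\nu'-\kappa+\kappa'$. Then $\nu''-\mu'=\kappa'-\kappa-\zeta$ vanishes on $\mathcal V$. By (4),
$$|(\nu''-\mu')(K_t)|\le8V\sup|\mathcal MK_t|\le8Ve^{a/2}(2a^D+Da^{D-1})/D!\lesssim(a/D)^D$$
for $|t|\le1$. This proves (6).

**Step 3: choice of degree.** Let $\nu$ be a center of $\mu$. Put $\sigma=\nu-\mu$, $\Delta=\sigma(1)$ and $E=\|f_\sigma\|$. We may assume $|\Delta|\ge4$.

Choose $\tau\in[1/4,1/2]$ with $\tau\Delta\in\mathbb Z$, and let $\mu'=(1-\tau)\nu+\tau\mu$. This measure has integer mass, and $|\sigma|\le4\mu'$. Since $\nu$ is a center and $\|f_{\mu'-\mu}\|\le3E/4$, every pattern $\nu''$ satisfies $\|f_{\nu''-\mu'}\|\ge E/4$.

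Let $D\ge16a$ be the least integer for which the rounding $\nu'$ of $\mu'$ is not $D$-rich. It exists because, for large even $D$, some $q\in\mathcal Q_D$ vanishes at every event of $\nu'$. We have
$$E\lesssim(a/D)^D.\tag{7}$$
If $D-1\ge16a$, this follows from (6) at degree $D-1$. Otherwise $D\le20a$, and it follows from $E\le4\|f_\zeta\|\le C$.

Since $\nu'$ is not $D$-rich, some $q\in\mathcal Q_D$ has $\mu'(q)\le3V$. By (5), the corresponding polynomial $Q$ satisfies
$$\int|Q|\,d|\sigma|\lesssim1.\tag{8}$$

**Step 4: approximating the constant function.** Let $B$ be the density of the average of $D$ independent uniform variables on $[-1,1]$. Its weak derivatives satisfy $|B^{(j)}|\le D^{j+1}$ for $j<D$. Put
$$b(x)=\int e^{atx}B(t)\,dt=\Big(\frac{\sinh(ax/D)}{ax/D}\Big)^D.$$
Integration by parts gives, for $j<D$,
$$\big|\sigma\big(x^je^{-ax^2/2}b\big)\big|=a^{-j}\Big|\int B^{(j)}(t)e^{at^2/2}f_\sigma(t)\,dt\Big|\lesssim(D/a)^jE.\tag{9}$$

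Let $R_0=4\sqrt{D/a}\ge16$. On $|z|\le R_0$ we have $|az/D|\le1$. So $h(z)=e^{az^2/2}/b(z)$ is analytic there, with $|h|\le e^{8D}2^D$.

Let $p=\sum_{j<D}p_jz^j$ interpolate $h$ at the zeros of $Q$. Hermite's contour formula on the circle of radius $R_0$ gives
$$|h(z)-p(z)|\lesssim R_0^{-D}|Q(z)|\qquad(|z|\le R_0/2).$$
Hence $|p|\lesssim1$ on this smaller disc, and $|p_j|\lesssim R_0^{-j}$.

Now write $1=e^{-ax^2/2}bp+e^{-ax^2/2}b(h-p)$, and note that $0<b\le e^a$ on $[-1,1]$. By (7), (8) and (9),
$$|\Delta|\lesssim(D/a)^{D/2}E+(a/D)^{D/2}\lesssim(a/D)^{D/2}.$$
Thus $|\Delta|\le\sup_{D>0}(Ca/D)^{D/2}\le e^{Ca}$. This completes the proof of Theorem 1. ∎

## Appendix D. Two Tools for the Construction

The first lemma shows that (1) is nearly attained by a signed measure. It uses the Wiener–Hopf factorization that underlies the $\sqrt\epsilon$ law of radiative transfer (see Frisch and Frisch, 1975).

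**Lemma 4.** *Fix $\theta\in(0,1/10)$. There is $C_\theta$ such that the following holds for all large $m$, with $\ell=\log m$ and $L=C_\theta\sqrt\ell$. Some signed measure $\alpha$ on $[0,L]$ satisfies*
$$\|\alpha\|_1\le m,\qquad\|f_\alpha\|_{(0,\infty)}\le1,\qquad\alpha([0,L])\ge m^{1/2-\theta}.$$

*Proof.* Let $k$ be the real even Schwartz function with $\hat k=\log(1+m\hat K)$. Then $\|k\|_{\mathbb R}\le C\ell^{5/4}$. Let $k_+$ and $k_-$ be its restrictions to the positive and negative half-lines.

In the convolution algebra of finite measures, write $\exp(-k_+)=\delta_0+h$, where $h\in\mathbb L^1(0,\infty)$. Since $\operatorname{Re}\hat k_+=\hat k/2\ge0$, we have $|\hat h|\le|\hat k_+|$. Thus $\|h\|_{\mathbb R}\le C\ell^{5/4}$.

The measure $(\delta_0+mK)*(\delta_0+h)=\exp(k_-)$ vanishes on $(0,\infty)$. Therefore $mf_{\delta_0+h}=-h$ there.

Let $\beta=\gamma^2\sqrt\ell$ for a small constant $\gamma$, and put $\alpha_1=me^{-\beta x}(\delta_0+h)$. Then $\|\alpha_1\|_1\le m\ell^2$. Moreover,
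$$\int_0^\infty e^{-\beta x}k(x)\,dx=\frac12\int\frac{\beta\,\hat k(\xi)}{\pi(\beta^2+\xi^2)}\,d\xi\le\frac{\hat k(0)}2 .$$
So the mass of $\alpha_1$ is at least $me^{-\hat k(0)/2}\ge\sqrt m/2$.

By (3), $\|f_{\alpha_1}\|_{(\beta,\infty)}\le C\ell^{5/4}$. Lemma 2 with $J=[\beta,\beta+\sqrt\ell]$ then gives $|f_{\alpha_1}|\le m^{C\gamma+o(1)}$ on $[0,\beta]$. Choose $\gamma$ so that $C\gamma\le\theta/4$.

The part of $\alpha_1$ beyond $L=2\ell/\beta$ has total variation $o(1)$. Remove it and divide by $m^{\theta/2}$. ∎

We also need standard facts about zeros (Borwein and Erdélyi, 1995, Chapter 3). A *Gaussian sum* with nodes $x_0\le\dots\le x_k$ is a linear combination of the $K_{x_j}$, where repeated nodes contribute successive derivatives.

**(Z1)** A nonzero Gaussian sum with $k+1$ nodes has at most $k$ real zeros. If the nodes are distinct and it has $k$ zeros, its coefficients are nonzero and alternate in sign.

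**(Z2)** Let $\phi\not\equiv0$ be real analytic on $\mathbb R$. The number of real zeros of $g(x)=\langle\phi,K_x\rangle$ is at most the number of sign changes of $\phi$ in $(0,A)$. If $\phi(A)\ne0$, then $g(x)$ has the sign of $\phi(A)$ for large $x$.

The first fact is Descartes' rule for exponential sums. For the second, suppose that $\phi$ has $j$ sign changes and that $g$ has $j+1$ zeros. Some Gaussian sum with those zeros as nodes changes sign exactly where $\phi$ does. It is also orthogonal to $\phi$, which is impossible. The last claim follows from Laplace's method.

For a set $\mathcal T$ of $k$ distinct reals, let $e_{x,\mathcal T}$ be the Gaussian sum with nodes $x=(x_0,\dots,x_k)$ that vanishes on $\mathcal T$ and is positive near $+\infty$. It is unique up to a positive factor. Part (a) of the next lemma is a form of the comparison theorem of Smith (1978).

**Lemma 5.**

*(a) If $\max_j|x_j-y_j|\le\eta$, then $e_{y,\mathcal T}/e_{x,\mathcal T}$ extends to a positive function whose logarithm is $\eta$-Lipschitz.*

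*(b) If the $x_j$ are distinct and $\tau\in\mathcal T$, then $e_{x,\mathcal T}(t)/(t-\tau)$ is a positive mixture of functions $e_{x',\mathcal T\setminus\{\tau\}}(t)$ with $x_j<x_j'<x_{j+1}$.*

*Proof.* (a) Positivity follows from (Z1). By continuity, we may assume that each list has distinct nodes.

We show that the ratio is nondecreasing when $y\ge x$ coordinatewise. Moving the nodes one at a time, starting from the largest, reduces this to the case where only $x_b$ moves. For any value $\lambda$ of the ratio, $e_{y,\mathcal T}-\lambda e_{x,\mathcal T}$ has $k+2$ nodes and $k+1$ zeros. By (Z1), the ratio takes the value $\lambda$ only once, and the coefficients of the difference alternate.

The coefficient at $y_b$ has sign $(-1)^{k-b}$, and $k-b$ nodes lie above $y_b$. So the top coefficient is positive, and the ratio is increasing.

Shifting all nodes by $\pm\eta$ multiplies $e_{x,\mathcal T}$ by a constant times $e^{\pm\eta t}$. Since $x-\eta\le y\le x+\eta$, part (a) follows.

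(b) Up to a constant, $e_{x,\mathcal T}(t)=K(t)\det(e^{sx_j})$, where $s$ runs over $\mathcal T\cup\{t\}$. Divide column $j$ by $e^{\tau x_j}$, subtract consecutive columns, and expand along the row $s=\tau$. The remaining entries are
$$(s-\tau)\int_{x_j}^{x_{j+1}}e^{(s-\tau)x_j'}\,dx_j' .$$
Multilinearity gives the mixture. Its weights have one sign because, for $t>\max\mathcal T$, the determinants in the integrand never vanish, by (Z1). ∎

## Appendix E. Proof of Theorem 2

Fix $0<\theta<\min\{\varepsilon/4,1/10\}$. Put $m=n^{1/(1+4\theta)}$ and $\ell=\log m$. Take $L$ and $\alpha$ from Lemma 4. We assume $A\ge L+21\sqrt\ell$, which determines $C_\varepsilon$. Asymptotic notation refers to $m\to\infty$ with $\theta$ fixed, and is uniform in $A$.

### Step 1: the nodes

Let $\eta=\ell^{2/5}$, $\eta_0=\ell^{1/10}$ and $M=m^{1+3\theta}$. Let $Z=\{0,\eta,\dots,k_0\eta\}$, where $k_0=\lceil(L+10\sqrt\ell)/\eta\rceil$. In the manner of Fekete points, choose a finite set $X\subset[0,L]\setminus Z$ that maximizes
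$$M^{2|X|}\det\big(\langle K_z,K_{z'}\rangle\big)_{z,z'\in X\cup Z}.$$

To see that a maximizer exists, suppose that a unit interval contains $j+1$ points of $X$, where $j=\lceil\ell\rceil$. Some combination of these point masses, with largest coefficient $1$ in modulus, annihilates the polynomials of degree below $j$. By Taylor's formula, one $K_x$ is then within
$$(j+1)\|K^{(j)}\|_{\mathbb R}/j!\le2(j+1)/\sqrt{j!}<1/M$$
of the span of the others. Deleting it increases the objective. So we may restrict to $|X|\le\ell^2$, and compactness applies.

Let $\mathcal U$ be the span of the $K_z$ for $z\in X\cup Z$. Adding, exchanging or deleting one point gives, respectively:

- **(F1)** For $x\in[0,L]$, the distance from $K_x$ to $\mathcal U$ is at most $1/M$.
- **(F2)** For $x\in[0,L]$, the projection of $K_x$ on $\mathcal U$ has coefficients of modulus at most $1$ at the points of $X$.
- **(F3)** Every $f\in\mathcal U$ has coefficients of modulus at most $M\|f\|$ at the points of $X$.

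Choose $k\in\{k_0,k_0+1\}$, and list $X\cup\{0,\eta,\dots,k\eta\}$ as $0=z_0<\dots<z_{d-1}$. Make the choice so that $(-1)^d$ is the required sign. Put $v=k\eta+\eta_0$. Consecutive nodes are at most $\eta$ apart, and
$$L+10\sqrt\ell\le v\le L+11\sqrt\ell\le A-10\sqrt\ell .$$

### Step 2: coefficient bounds

Let $u\in\{v-1,v,v+1\}$ and $\Lambda=\{0,\eta,\dots,k\eta,u\}$, so that $|\Lambda|=O(\ell^{1/10})$. Every signed measure $\lambda$ on $\Lambda$ satisfies
$$|\lambda_z|\le C\|f_\lambda\|_{[z,z+1]}\qquad(z\in\Lambda).$$

To prove this, note that the logarithm of the ratio of two nonzero terms $|\lambda_z|K_z$ and $|\lambda_{z'}|K_{z'}$ is affine with slope $z-z'$. So the set on which some two terms are within a factor $2|\Lambda|$ has measure
$$O\big((|\Lambda|^2/\eta+1/\eta_0)\log\ell\big)=o(1).$$
Off this set, $|f_\lambda|$ is at least half the largest term, which gives the bound.

Now let $\sigma$ be supported on $\Lambda\cup X$, and put $\Sigma=\sum_{x\in X}|\sigma_x|$. For $z\in\Lambda$ we obtain
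$$|\sigma_z|\le C(\|f_\sigma\|+\Sigma).\tag{10}$$
If $z\ge L+5\sqrt\ell$, then $\Sigma$ can be replaced here by $m^{-12}\Sigma$.

Remove the at most two points of $\Lambda\setminus Z$ and apply (F3). This gives $\Sigma\le C\ell^2M(\|f_\sigma\|+m^{-12}\Sigma)$. Consequently,
$$\|\sigma\|_1\le m^{1+3\theta+o(1)}\|f_\sigma\|,\qquad|\sigma_z|\le C\|f_\sigma\|\ \text{ for }z\ge L+5\sqrt\ell.\tag{11}$$

Let $\psi=f_{\alpha'}$ be the projection of $f_\alpha$ on $\mathcal U$, where $\alpha'$ is supported on $X\cup Z$. Then $\|\psi\|\le1$, and (F1) gives $\|\psi-f_\alpha\|\le m^{-3\theta}$. By (F2) and (10), $\|\alpha'\|_1\le m^{1+o(1)}$. Lemma 2 and (1) now give
$$\|\psi-f_\alpha\|_{\mathbb R}\le m^{1/2-3\theta/2+o(1)}.$$

Outside $[-2\sqrt\ell,v+2\sqrt\ell]$, both curves have $\mathbb L^1$ norm $o(1)$. Hence $\int_{\mathbb R}|\psi-f_\alpha|=o(m^{1/2-\theta})$ and $\int_0^\infty|\psi|\le m^{o(1)}$. Since $\int_{\mathbb R}f_\alpha\ge\sqrt{2\pi}\,m^{1/2-\theta}$, we conclude that
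$$\int_{-\infty}^0|\psi|\ge m^{1/2-\theta},\qquad\sup_I|\psi|\le C\ell,\tag{12}$$
where the second bound comes from Lemma 2.

### Step 3: three residuals

For $0\le j<d$, call the node $z_j$ *active* if $d-j$ is even. Set $y_j=z_j$ if $z_j$ is active, and $y_j=z_{\max(j-1,0)}$ otherwise. Thus $y_0,\dots,y_{d-1}$ lists each active node twice, together with a single $0$ when $d$ is odd. Let $\mathcal W$ be the space of Gaussian sums with these nodes.

By (Z1) and (Z2), no nonzero Gaussian sum with nodes $z_0,\dots,z_{d-1}$ is orthogonal to $\mathcal W$. So for each $u\in\{v-1,v,v+1\}$ there is a unique measure
$$\sigma^u=\delta_u+\sum_{j<d}\sigma_j^u\delta_{z_j}$$
such that $\phi_u=f_{\sigma^u}$ is orthogonal to $\mathcal W$. Put $g_u(x)=\langle\phi_u,K_x\rangle$.

The same two facts give the following.

- The function $\phi_u$ has exactly $d$ real zeros. They are simple and lie in $(0,A)$.
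- The coefficient $\sigma^u_j$ is positive at active nodes and negative at the others.
- The only real zeros of $g_u$ are the $y_j$, so $g_u\ge0$ on $[0,\infty)$.

It follows that $\|\phi_u\|^2=\sigma^u(g_u)\le g_u(u)\le2\|\phi_u\|$, and so $\|\phi_u\|\le2$.

By (11), $\|\sigma^u\|_1\le m^2$, and the coefficients within distance $5\sqrt\ell$ of $v$ are bounded. Since $v$ is at least $10\sqrt\ell$ from both ends of $I$,
$$g_u(x)=\sqrt\pi\int e^{-(x-z)^2/4}\,d\sigma^u(z)+O(m^{-40})\tag{13}$$
in $C^2[v-10,v+10]$. As $\eta_0\to\infty$, we obtain
$$\begin{aligned}
\phi_u&=(1+o(1))K_u&&\text{uniformly on }[v-10,\infty),\\
g_u(x)&=\sqrt\pi\, e^{-(x-u)^2/4}+o(1)&&\text{in }C^2[v-10,v+10].
\end{aligned}\tag{14}$$

### Step 4: the residual reaches the left end

Let $t_1<\dots<t_d$ be the zeros of $\phi_v$, and let $t_0=0$. By (14), $t_d<v-10$. We claim that
$$\max_{[t_i,t_{i+1}]}|\phi_v|\ge m^{-o(1)}\qquad\text{uniformly for }0\le i<d.\tag{15}$$

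Let $P(t)=t-t_1$ if $i=0$, and $P(t)=(t-t_i)(t-t_{i+1})$ otherwise. Let $\mathcal T$ consist of the zeros of $\phi_v$ that are not zeros of $P$.

Apply Lemma 5(b) once or twice. This shows that $\phi_v/P$ is a positive mixture of functions $e_{x',\mathcal T}$ with $z_j\le x_j'\le z_j+2\eta$. Compare each of them with $e_{y',\mathcal T}\in\mathcal W$, where $y'=(y_0,\dots,y_{d-\deg P})$. Lemma 5(a) gives
$$e_{y',\mathcal T}=\omega\,\phi_v/P,$$
where $\omega>0$ and $\log\omega$ is $3\eta$-Lipschitz. Normalize so that $\omega(v)=1$.

Orthogonality to $\mathcal W$ now reads $\int_I\omega\phi_v^2/P=0$. The integrand is negative only on $[t_i,t_{i+1}]$. By (14), its integral over $[v-1,v]$ is at least $ce^{-3\eta}/v^2$.

On $[t_i,t_{i+1}]$, Lemma 2 gives $|\phi_v/P|\le\sup_I(|\phi_v'|+|\phi_v''|)\le C\ell^5$. Therefore
$$ce^{-3\eta}/v^2\le C\ell^5v\,e^{3\eta v}\max_{[t_i,t_{i+1}]}|\phi_v| .$$
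Since $\eta v=O(\ell^{9/10})$, this proves (15).

Including the point $v$, we have found $d+1$ points of $[0,v]$ at which $\phi_v$ alternates in sign with modulus at least $m^{-o(1)}$. By (12), there is $\lambda_0=m^{-o(1)}$ such that $\phi_v-\lambda\psi$ has $d$ zeros in $(0,v)$ whenever $|\lambda|\le\lambda_0$.

This Gaussian sum has $d+1$ nodes, so it has no negative zero. Hence $|\phi_v|\ge\lambda_0|\psi|$ on $(-\infty,0)$, and
$$(-1)^d\int_{-\infty}^0\phi_v\ge m^{1/2-\theta-o(1)}.\tag{16}$$

### Step 5: making $v$ a critical point

We first show that $g_v'(v)>0$. The exponential sum $e^{t^2/2}\phi_v(t)$ has $d$ positive zeros. Apply the operator $\prod_{j\le d-2}(\partial_t-z_j)$. By Rolle's theorem, the remaining two-term sum has a positive zero. This forces
$$-\sigma^v_{d-1}\ge e^{-(v^2-z_{d-1}^2)/2}\ge e^{-\eta_0v}.$$

Now differentiate (13) at $v$. The node $v$ contributes $0$. The node $z_{d-1}$ contributes at least $\exp(-O(\ell^{3/5}))$. All other terms together are $O(e^{-\eta^2/5})$, and $\eta^2=\ell^{4/5}$. So $g_v'(v)>0$.

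By (14), the number $\vartheta=g_v'(v)/g_{v+1}'(v)$ is positive and tends to $0$. Define
$$\sigma=\sigma^v-\vartheta\sigma^{v+1},\qquad g=g_v-\vartheta g_{v+1}.$$
Then $g(x)=\langle f_\sigma,K_x\rangle$, $g'(v)=0$ and $\|f_\sigma\|\le4$.

We check that the sign properties survive. For $0<\lambda\le1$, let $\Phi=\phi_v-\lambda\phi_{v+1}$ and $G=g_v-\lambda g_{v+1}$. The function $\Phi$ has at least $d$ sign changes in $(0,A)$, has at most $d+1$ real zeros, and is negative near $+\infty$. By (14), $G(v)>0$.

- If $\Phi(A)\ge0$, then $\Phi$ has one more zero in $[A,\infty)$. By (Z2), $G$ has only the zeros $y_j$.
- If $\Phi(A)<0$, then $G$ has one more zero in $(v,\infty)$. By (Z2), $\Phi$ has $d+1$ sign changes in $(0,A)$, and $G$ has no further zeros.

In both cases $\Phi$ has $d+1$ positive zeros and no others, and $G\ge0$ on $[0,v]$.

The absence of negative zeros for every such $\lambda$ implies $0<\phi_{v+1}/\phi_v<1$ on $(-\infty,0)$. So (16) also holds for $f_\sigma$. As in Step 2, $\int_0^\infty|f_\sigma|\le m^{o(1)}$. Hence
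$$(-1)^d\sigma(I)\ge m^{1/2-\theta-o(1)},\qquad\|\sigma\|_1\le m^{1+3\theta+o(1)}.\tag{17}$$

Now take $\lambda=\vartheta$. By (Z1), the coefficients of $\sigma$ alternate. Thus $\sigma$ is positive exactly at the active nodes and at $v$, where its coefficient is $1$. The function $g$ vanishes at the active nodes. Using (14) to the right of $v$, we also have $g\ge0$ on $[0,v+10]$.

### Step 6: the data and their center

Let $z_*\le\eta$ be the first active node. Define
$$\nu=\delta_v+\sum_{z\text{ active}}\lceil\sigma_z\rceil\delta_z+j_*\delta_{z_*},\qquad\mu=\nu-w\sigma .$$
Here $w\in[w_0/2,w_0]$, where $w_0\le1$ is a small absolute constant fixed below, and $j_*$ is a nonnegative integer. The measure $\mu$ is positive.

By (17), we can choose $w$ so that $w\sigma(I)$ is an integer. Since $n=m^{1+4\theta}$, we can then choose $j_*$ so that $\mu(I)=n$. For large $n$,
$$(-1)^d(\nu(I)-n)\ge m^{1/2-2\theta}\ge n^{1/2-\varepsilon}.$$
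As in (14), $f_\nu=(1+o(1))K_v$ on $[v-10,\infty)$.

It remains to show that $\nu$ is the unique center of $\mu$. Let $\nu'\ne\nu$ be a pattern, and put $\rho=\|f_{\nu'}-f_\nu\|>0$. Then
$$\|f_{\nu'}-f_\mu\|^2-\|f_\nu-f_\mu\|^2=\rho^2+2w(\nu'-\nu)(g).$$
It suffices to prove
$$(\nu'-\nu)(g)\ge-C\rho^2\tag{18}$$
with an absolute $C$, and then take $w_0\le1/(4C)$.

Since $|(\nu'-\nu)(g)|\le4\rho$, we may assume that $\rho$ is below a small absolute constant. We make three observations.

*First, $\nu'$ has no event $x>v+10$.* Such an event would give $f_{\nu'}-f_\nu\ge1/2$ on $[x-1,x]$.

*Second, $\nu'$ has an event $v'$ with $|v'-v|<1/2$.* Let $b\ge0$ be a fixed smooth bump function, translated to have support in $(v-1,v+1)$. Put
$$q(x)=\big(\tfrac14-(x-v)^2\big)(K*b)(x).$$
The identity $(x-v)(K*b)=K*\big((\cdot-v)b-b'\big)$ shows that $q=K*b_1$, where $b_1$ is supported in the same interval and $\|b_1\|\le C$. Hence
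$$\nu'(q)=\langle f_{\nu'},b_1\rangle\ge q(v)-C\rho-o(1)>0 .$$
Since $q\le0$ outside $(v-\frac12,v+\frac12)$, the event $v'$ exists.

*Third, $|v'-v|\le C\rho$.* For $u=v\pm1$, the function $g_u$ is nonnegative on $I$ and vanishes at the active nodes. Therefore
$$g_u(v')-g_u(v)\le(\nu'-\nu)(g_u)\le2\rho .$$
By (14), $g_{v+1}'\ge c$ and $g_{v-1}'\le-c$ on $[v-\frac12,v+\frac12]$. Use $u=v+1$ if $v'\ge v$, and $u=v-1$ otherwise.

By the first observation, $g$ is nonnegative at every event of $\nu'$. Also $\nu(g)=g(v)$, $g'(v)=0$, and $|g''|\le C$ on $[v-\frac12,v+\frac12]$. Thus
$$(\nu'-\nu)(g)\ge g(v')-g(v)\ge-C|v'-v|^2\ge-C\rho^2.$$
This proves (18), and with it Theorem 2. ∎
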